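# SPLITTING WITH CONSTRAINTS IMPOSED IN ANY ORDER: $\tilde O(\log^{4/3}(1/P))$ CONDITIONAL SAMPLES SUFFICE

Claude

*Autonomous unpublished manuscript*

We estimate the probability $P$ of an intersection of $n$ events from exact samples conditioned on subfamilies of these events. Optimized splitting needs of the order of $\log^2(1/P)/\alpha^2$ samples for a relative error $\alpha$. We assume that each event has conditional probability at least $p_0$ given any subfamily. We then build the thresholds from the simulated points and obtain a confidence interval with $\log^{4/3}(1/P)/\alpha^2$ samples, up to a factor polynomial in $1/p_0$ and $\log(n/\alpha)$. In the worst case, the quadratic cost is unavoidable if the nested sequence is fixed in advance, or if the assumption holds along one order only.

## 1. INTRODUCTION

The splitting method writes a small probability $P$ as a product of transition probabilities between nested events. Lagnoux [13] optimized the thresholds and the numbers of retrials under a budget constraint. When each trial has unit cost, her optimal algorithm reaches a relative standard deviation $\alpha$ with about

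$$1.54\,\log^2(1/P)\,\alpha^{-2} \tag{1}$$

trials. Adaptive thresholds [3] remove the need to know the transition probabilities. The last-particle algorithm [7] and the related method of Huber and Schott [9] lower the constant to 1. The exponent 2 remains, as it does in the product estimator of approximate counting [10, 11], which is one of the applications in [13].

In this article we show that this exponent can be lowered when there is freedom in the choice of the nested sequence. Let $E_1,\dots,E_n$ be events on any probability space, and put

$$E_S=\bigcap_{i\in S}E_i,\qquad A=E_{\{1,\dots,n\}},\qquad P=\mathbb P(A),\qquad p_i(S)=\mathbb P(E_i\mid E_S).$$

A *trial at $S$* draws an independent point from $\mathbb P(\cdot\mid E_S)$ and returns the vector $y\in\{0,1\}^n$ of the indicators of $E_1,\dots,E_n$. The cost of an algorithm is its number of trials. Our only hypothesis is that the constraints can be imposed in any order without meeting a rare transition:

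$$p_i(S)\ge p_0\quad\text{for all } i \text{ and } S. \tag{H}$$

**THEOREM 1.1:** *There are an absolute constant $C$ and an algorithm with the following property. Let $n\ge2$, $p_0,\alpha,\delta\in(0,\frac12]$ and $L\ge\max(1,\log(1/P))$ be given, assume* (H), *and put $\lambda=\log(n/(p_0\alpha))$. The algorithm makes at most*

$$(\lambda/p_0)^C\,L^{4/3}\,\alpha^{-2}\log(1/\delta) \tag{2}$$

*trials and returns $\hat P$ such that $\mathbb P(|\hat P-P|>\alpha P)\le\delta$.*

The number of events enters (2) only through its logarithm. The bound improves on (1) as soon as $\log(1/P)$ exceeds a fixed power of $\lambda/p_0$. A suitable $L$ can be found by a cheap preliminary run (Remark 4.1).

*Example 1.1:* Suppose that the $E_i$ are all increasing, or all decreasing, functions of independent variables, and that $\mathbb P(E_i)\ge p_0$. Then (H) follows from Harris's inequality [8]. This covers the requirements of a coherent system, and systems of knapsack inequalities with nonnegative coefficients, provided that no single constraint is rare. By Royen's correlation inequality [17], (H) also holds for symmetric convex sets of probability at least $p_0$ under a centered Gaussian law.

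*Example 1.2:* If the complements of the $E_i$ satisfy the Lovász local lemma with parameters $x_i$, the standard proof of that lemma [2] gives $p_i(S)\ge1-x_i$ for all $S$. The theorem then counts the solutions of a constraint satisfaction problem from uniform solutions of its subproblems.

The next result shows that both the choice of the thresholds and the hypothesis matter.

**PROPOSITION 1.2:** *Let $n\ge2$ and $\alpha\le\frac14$. Suppose that an algorithm makes at most $N$ trials and has relative error at most $\alpha$, with probability at least $\frac34$, on every instance with $P\ge2^{-n}$ in one of the following classes.*

1. *For the instances satisfying* (H) *with $p_0=\frac12$, we have $N\ge n/(18\alpha^2)$.*
2. *For the instances satisfying* (H) *with $p_0=\frac15$, if all the sets $S$ used belong to a nested sequence fixed in advance, we have $N\ge n^2/(72\alpha^2)$.*
3. *For the instances satisfying only $p_i(\{1,\dots,i-1\})\ge\frac12$ for all $i$, we have $N\ge n^2/(72\alpha^2)$.*

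We are not aware of a published subquadratic bound under (H) alone. For the probability of a point of $\{0,1\}^n$, Kumar, Meel, and Pote [12] gave a cubic bound with conditional samples. Adar [1] reduced it to $n^2/\alpha^2$ and proved this optimal when only prefixes can be fixed. Simulated annealing needs nearly linearly many samples [18, 19], but it samples from laws in which violations are penalized rather than forbidden. Such laws are not available here. The subquadratic counting algorithms of Chen, Chen, Liu, and Zhang [4] use the local structure of spin systems.

The idea is that a trial displays all the constraints at once, so it can serve for a whole block of transitions. This works only if the conditional law is stable inside the block. We draw each block among the constraints that a simulated point already satisfies. We prove that the conditional probabilities can then move only if a certain nonnegative score decreases. The algorithm searches for such decreases and places its thresholds there. Since the score is bounded, the total instability is small.

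Several ingredients have precedents. Controlling correlations by the growth of $\sum_i p_i^2$ is the principle of the pinning lemmas [14, 16]. Revealing the satisfied coordinates of a hidden sample is related to the negative-fields localization of Chen and Eldan [5]. Formula (7) below is Owen's diagonal formula [15].

Section 2 describes the algorithm. Section 3 bounds the Laplace transform of a block. Section 4 studies the variance, allocates the budget, and proves Theorem 1.1. Section 5 proves Proposition 1.2, and Section 6 concludes.

## 2. SPLITTING MODEL

### 2.1. Conventions and a First Estimator

Put $\Theta=\lambda/p_0>4$. We write $X\lesssim Y$ if $X\le\Theta^{c}Y$ for an absolute constant $c$, and $X=\tilde O(Y)$ if $|X|\lesssim Y$. The Euclidean norm is $|\cdot|$, and $\psi(k)=1+\frac12+\dots+\frac1k$, with $\psi(0)=0$. Since $P\ge p_0^n$, we may assume $L\le n\log(1/p_0)\le e^\lambda$.

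We first recall a discrete form of the last-particle algorithm [7, 9].

**PROPOSITION 2.1:** *For any $S$, there is an unbiased estimator of $L_S=\log(1/\mathbb P(A\mid E_S))$ with variance at most $2L_S/p_0^2$ and mean cost at most $1+L_S/p_0$.*

**PROOF:** Start from a trial at $S$ and impose the remaining constraints one by one. Before imposing $E_i$, replace the current trial by a new one at the current set until it satisfies $E_i$. Let $J_i$ be the number of replacements, and let $q_i$ be the conditional probability of violating $E_i$.

The accepted trial has the next conditional law and is independent of the numbers of replacements so far. The $J_i$ are therefore independent, with $\mathbb P(J_i\ge k)=q_i^k$. Thus

$$\mathbb E\psi(J_i)=-\log(1-q_i),\qquad \mathbb EJ_i\le q_i/p_0,\qquad \mathbb E\psi(J_i)^2\le\mathbb EJ_i^2\le 2q_i/p_0^2.$$

Take $\sum_i\psi(J_i)$ as the estimator, and note that $\sum_iq_i\le L_S$. ■

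Let $C_1$ be a large absolute constant. If $L<\Theta^{C_1}$, averaging this estimator and taking a median of averages proves the theorem. From now on $L\ge\Theta^{C_1}$, and we set

$$r=\lceil L^{1/3}\rceil,\qquad s=\lambda^3,\qquad M=\lceil10r^2\log r\rceil,\qquad m=\lceil\lambda^2/p_0\rceil .$$

The implicit constants below do not depend on $C_1$. We may therefore assume that $\lambda\ge\log L\ge C_1$ is large and that $r$ exceeds any fixed power of $\Theta$. A quantity bounded by $e^{O(\lambda)-\lambda^2}$ is called *negligible*.

### 2.2. States and Blocks

A *probe at $S$* makes $r$ trials at $S$ and defines $u_i$ as the maximum of $p_0$ and the observed frequency of $E_i$. It then makes one more trial $y$. The result $(S,u,y)$ is a *state*, and its *score* is

$$\Phi=n-2u\cdot y+|u|^2=\#\{i:y_i=0\}+|u-y|^2\in[0,2n]. \tag{3}$$

Let $\bar\Phi(S)=n-|p(S)|^2$. The mean score of a probe at $S$ is $\bar\Phi(S)+\mathbb E|u-p(S)|^2$. Raising a frequency to $p_0$ can only bring it closer to $p_i(S)$, and $p_i(1-p_i)\le1-p_i^2$. Hence

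$$\bar\Phi(S)\le\mathbb E\Phi\le(1+1/r)\bar\Phi(S). \tag{4}$$

A *block* $B$ is a finite collection of *tickets*, each labeled by an index in $\{1,\dots,n\}$. Labels may repeat. We write $S+B$ for the union of $S$ and the labels of $B$. For a ticket $j$, the symbols $u_j$, $p_j$, $y_j$ refer to its label.

Given a state, a *planted block of duration $\tau$* contains, independently for each $i$, a Poisson number of tickets labeled $i$, with mean $\tau u_iy_i$.

A *random thinning* of $B$ is obtained as follows. Draw $\theta$ uniformly in $[-\lambda^2,\lambda^2]$, put $\sigma=1/(1+e^{-\theta})$, and keep each ticket independently with probability $\sigma$. We denote the kept tickets by $T$ and the others by $R$. Given $\sigma$, thinning a planted block of duration $\tau$ produces a planted block of duration $\sigma\tau$.

### 2.3. Construction of the Thresholds

Start with a probe at $\emptyset$. As long as the current state $(S,u,y)$ has score $\Phi>r^2$, do the following.

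1. Let $\tau$ be the power of 2 in $(r^2/(2\Phi),\,r^2/\Phi]$. Draw a planted block $B$ of duration $\tau$, and set $\gamma=\Phi/r$.
2. Perform up to $M$ independent tests. A test draws a random thinning $T$ of $B$ and probes at $S+T$. If the new score $\Phi'$ is less than $\Phi-2\gamma$, store this probe, replace $(B,\tau,\gamma)$ by $(T,\sigma\tau,\Phi-\Phi')$, and restart step 2.
3. When all $M$ tests fail, *accept* $(B,\tau,\gamma)$. If a replacement has occurred, the block is *short*, and the next state is the last stored probe. Otherwise the block is *full*, and the next state is the one with the smallest score among $M$ probes at $S+B$.

We abort if the construction has not stopped after $r^2$ blocks. Each replacement more than doubles $\gamma$, and $\gamma\le\Phi$. So there are at most $\log_2r$ replacements per block, and at most $r^6$ probes in all. Every accepted block satisfies $\tau\le1$, $\tau\Phi\le r^2$ and $\gamma\ge\Phi/r$. We put $K=\tau\gamma$.

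If $S_*$ is the final set, then

$$\log P=\sum_{\text{accepted blocks}}\log\mathbb P(E_{S+B}\mid E_S)-L_{S_*}. \tag{5}$$

### 2.4. Estimator of a Block

Fix an accepted block and the state from which it was drawn. Put $b=\tau(u\cdot y-|u|^2)$, so that $|b|\le n$. For a thinning $T$, write $p=p(S+T)$ and

$$F=\sum_{j\in R}\log\frac{p_j}{u_j}-(1-\sigma)b. \tag{6}$$

Let $\mathbb E_\theta$ denote expectation over $T$ for fixed $\theta$. Impose the tickets in the order of independent uniform times in $[0,1]$. Conditioning on the time of each ticket gives

$$\log\mathbb P(E_{S+B}\mid E_S)=\int_0^1\mathbb E_\theta\Big[\sum_{j\in R}\log p_j\Big]\frac{d\sigma}{1-\sigma}=\sum_{j\in B}\log u_j+b+\int_{\mathbb R}\sigma\,\mathbb E_\theta F\,d\theta, \tag{7}$$

where we used $d\sigma=\sigma(1-\sigma)\,d\theta$.

To estimate (7), draw a random thinning and make $m$ trials at $S+T$. Let $N_j$ be the number of these trials that satisfy $E_j$. Define $\hat F$ by replacing $\log p_j$ in (6) with $\psi(N_j)-\psi(m)$, and set

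$$Y=\sum_{j\in B}\log u_j+b+2\lambda^2\sigma\hat F. \tag{8}$$

The formula $\psi(k)=\int_0^1(1-x^k)(1-x)^{-1}dx$ gives

$$\mathbb E[\psi(N_j)-\psi(m)\mid T]=-\sum_{k=1}^m\frac{(1-p_j)^k}{k}.$$

This differs negligibly from $\log p_j$. Moreover, if $\#B\le2n+s$, then $|\mathbb E_\theta F|\le(1-\sigma)e^{O(\lambda)}$, so the range $|\theta|>\lambda^2$ contributes negligibly to (7). For such a block, $Y$ has negligible bias.

## 3. LAPLACE TRANSFORM OF A PLANTED BLOCK

### 3.1. Two Exponential Bounds

Fix $S$, a possible value $u$ of the vector of a probe, and $\tau\in(0,1]$. Let $y$ be a trial at $S$. Given $y$, let tickets labeled $i$ arrive on $[0,\tau]$ according to independent Poisson processes of rates $u_iy_i$. Let $T_t$ be the tickets arrived by time $t$, and put

$$p(t)=p(S+T_t),\qquad a(t)=u\cdot p(t)-u\cdot y.$$

The variable $u\cdot y$ takes at most $\nu=(nr+1)(n+1)$ values.

The following proposition compares the arrivals with a process in which $i$ arrives at rate $u_ip_i(t)$. The price of the comparison is $\int a$.

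**PROPOSITION 3.1:** *Let $h_i(t)$ be bounded and determined by the arrivals before time $t$. Let $(i_k,t_k)$ be the labels and times of the arrivals. Then*

$$\mathbb E\exp\Big\{\sum_kh_{i_k}(t_k)-\int_0^\tau\sum_iu_ip_i(t)\big(e^{h_i(t)}-1\big)dt-\int_0^\tau a(t)\,dt\Big\}\le\nu. \tag{9}$$

*Moreover, $\mathbb E e^{-ta(t)}\le\nu$ for every $t\in(0,\tau]$.*

**PROOF:** The density of an arrival sequence, jointly with the event $\{u\cdot y=c\}$, is

$$e^{-c\tau}\prod_ku_{i_k}\cdot\mathbb P(E_{S+T_\tau},\,u\cdot y=c\mid E_S)\le e^{-c\tau}\prod_ku_{i_k}\cdot\mathbb P(E_{S+T_\tau}\mid E_S). \tag{10}$$

The last probability equals $\prod_kp_{i_k}(t_k-)$. Multiplying the right-hand side of (10) by the exponential in (9) gives

$$\prod_ku_{i_k}p_{i_k}(t_k-)e^{h_{i_k}(t_k)}\cdot\exp\Big\{-\int_0^\tau\sum_iu_ip_i(t)e^{h_i(t)}dt\Big\}.$$

This is the density of a point process with intensities $u_ip_i(t-)e^{h_i(t)}$, so it integrates to 1. Summing over $c$ proves (9).

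For the second bound, let $y'$ be the indicator vector of a generic point. By Jensen's inequality, on $\{u\cdot y=c\}$,

$$e^{-ta(t)}\le e^{ct}\,\mathbb E[e^{-tu\cdot y'}\mid E_{S+T_t}].$$

Multiplying by the bound (10), taken on $[0,t]$, gives $\prod_ku_{i_k}\cdot\mathbb E[\mathbf 1_{E_{S+T_t}}e^{-tu\cdot y'}\mid E_S]$. This is the density of the planted arrivals on $[0,t]$, and it also integrates to 1. ■

### 3.2. The Selected Blocks

Consider a state $(S,u,y)$ and a block $B$ of duration $\tau$. Give the tickets independent uniform arrival times in $[0,\tau]$. Draw $\theta$ independently, and put $t=\sigma\tau$. Then $T=T_t$ is a random thinning of $B$. Write $p=p(t)$, and consider the inequalities

$$\#B\le2n+s,\qquad a(\tau)\ge-s/\tau,\qquad a(t)\ge-s/t, \tag{11}$$

$$\sum_{j\in R}h_j\le\int_t^\tau\sum_iu_ip_i(t')(e^{h_i}-1)\,dt'+\int_0^\tau a+s, \tag{12}$$

$$\log\mathbb P(E_{S+B}\mid E_S)\le-\int_0^\tau\sum_iu_ip_i(t')(1-p_i(t'))\,dt'+\int_0^\tau a+s. \tag{13}$$

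In (12), $h$ ranges over the five vectors

$$h_i=0,\qquad h_i=\pm\log(p_i/u_i),\qquad h_i=(p_i-u_i)^2,\qquad h_i=1-p_i.$$

We call the block *regular* if all these inequalities hold with probability at least $1-e^{-\lambda^2}$, conditionally on the state and on $(B,\tau)$.

For an accepted block, let $\omega(T)$ be the probability that a probe at $S+T$ has score less than $\Phi-2\gamma$.

**PROPOSITION 3.2:** *With probability at least $0.95$, the construction has the following properties.*

1. *Every accepted block is regular.*
2. *Every accepted block satisfies $\mathbb E\,\omega(T)\le r^{-2}$, where $T$ is a random thinning.*
3. *After every full block, the new score is at most $(1+5/r)\Phi$.*
4. *Every state satisfies $L_S\le s+\lambda\Phi$.*

**PROOF:** 1. First fix $S$, $u$, $\tau$, let $y$ be a trial at $S$, and let $B$ be planted. Given $B$, the arrival times in Section 3.1 are independent and uniform. By Markov's inequality, each of the nine inequalities fails with probability at most $\nu e^{-s}$:

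- For (11), use $\mathbb Ee^{\#B}\le e^{2n}$ and the second bound of Proposition 3.1.
- For (12), use (9) with $h_i(t')=h_i\mathbf 1_{\{t'>t\}}$.
- For (13), use (9) with $h_i(t')=\log p_i(t'-)$.

The same bound holds after any fixed number of random thinnings, since the block remains planted.

The algorithm selects its states and blocks, so we take a union bound. For each of the at most $r^6$ probes, and each of the $O(\lambda)$ possible initial durations, draw a planted block and a complete $M$-ary tree of successive random thinnings of depth $\lfloor\log_2r\rfloor$. The algorithm can be run by reading its blocks from these trees. In each probe, $y$ is a fresh trial given $S$, $u$ and the past, so the preceding bound applies at every node. There are $e^{O(\lambda^2)}$ nodes. The probability that one of them is not regular is at most $e^{O(\lambda^2)}\cdot9\nu e^{-s}e^{\lambda^2}$, which is less than $0.01$.

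2. If $\mathbb E\,\omega(T)>r^{-2}$, all $M$ tests fail with probability at most $r^{-10}$. Step 2 is started at most $r^3$ times.

3. Expanding (3) gives, for every $t'$, the identity

$$|p(t')-u|^2+2a(t')=\Phi-\bar\Phi(S+T_{t'}). \tag{14}$$

A regular full block satisfies $a(\tau)\ge-s/\tau$ and $\tau>r^2/(2\Phi)$. Hence

$$\bar\Phi(S+B)\le\Phi+2s/\tau\le(1+1/r)\Phi.$$

By (4), a probe at $S+B$ has mean score at most $(1+3/r)\Phi$. By Markov's inequality, its score is at most $(1+5/r)\Phi$ with probability at least $1/r$. All $M$ probes miss this with probability at most $r^{-10}$.

4. Let $d(y)$ be the number of zeros of $y$, and let $\mu$ be the law of a trial at $S$. Since $\sum_yn^{-d(y)}\le e$, we have $\mu(y)\ge e^{-s}n^{-d(y)}$ except with probability $e^{1-s}$. Impose first the constraints satisfied by $y$, and then the $d(y)$ others. This gives $\mathbb P(A\mid E_S)\ge\mu(y)p_0^{d(y)}$. Use $d(y)\le\Phi$ and a union bound over the probes. ■

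## 4. STUDY OF THE VARIANCE AND OPTIMIZATION

In this section we condition on a construction with the four properties of Proposition 3.2. In Sections 4.1 and 4.2 we fix an accepted block.

### 4.1. Stability Inside a Block

Define

$$\Gamma(T)=3\gamma+\Phi\,\omega(T),\qquad G=\int_0^\tau\Gamma(T_{t'})\,dt',\qquad g(t')=|p(t')-u|^2.$$

Scores are nonnegative, so the mean score of a probe at $S+T$ is at least $\Phi-2\gamma-\Phi\,\omega(T)$. By (4) and $\gamma\ge\Phi/r$, it follows that $\Phi-\bar\Phi(S+T)\le\Gamma(T)$. With (14), we obtain

$$g(t')+2a(t')=\Phi-\bar\Phi(S+T_{t'})\le\Gamma(T_{t'})\qquad(0\le t'\le\tau). \tag{15}$$

Since $\tau\Phi\le r^2$ and $\mathbb E\,\omega(T)\le r^{-2}$, we also have

$$\mathbb E(\tau\Gamma(T))^2\lesssim r^2+K^2,\qquad\mathbb EG^2\lesssim r^2+K^2. \tag{16}$$

For the second bound, use $G^2\le\int_0^1(\tau\Gamma(T_{\sigma\tau}))^2d\sigma$ and $d\sigma\le d\theta$. The range $|\theta|>\lambda^2$ contributes negligibly.

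Besides $F$, we need the two sums

$$D=\sum_{j\in R}(p_j-u_j)^2,\qquad Q=\sum_{j\in R}(1-p_j).$$

**PROPOSITION 4.1:** *For a random thinning, $\mathbb E[\sigma^2F^2+\sigma^2D^2+\sigma Q]\lesssim r^2+K^2$.*

**PROOF:** The quantities $|F|$, $D$ and $Q$ are at most $e^{O(\lambda)}$. By regularity, we may therefore work on the event where (11) and (12) hold. Put

$$W=\tau\Gamma(T)+G+s/\sigma.$$

Inequality (12) with $h=0$ gives $\int_0^\tau a\ge-s$. Combining this with (11) and (15), we find

$$\tau|a(t)|+\tau g(t)+\int_0^\tau g+\Big|\int_0^\tau a\Big|\lesssim W,\qquad\tau\bar\Phi(S+T)\le r^2+2s/\sigma. \tag{17}$$

For $0\le h_i\le1$, we have $e^{h_i}-1\le2h_i$. Also, $\sum_i(1-p_i)\le\bar\Phi(S+T)$. The last two choices of $h$ in (12) thus give $D\lesssim W$ and $Q\lesssim r^2+W$.

Now take $h_i=\pm\log(p_i/u_i)$. All the $p_i$ and $u_i$ lie in $[p_0,1]$. Hence $|h|^2\lesssim g(t)$, $e^{h_i}-1=h_i+\tilde O(h_i^2)$, and

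$$u_i^2\log(p_i/u_i)=u_i(p_i-u_i)+\tilde O\big((p_i-u_i)^2\big).$$

Therefore

$$\begin{aligned}\sum_iu_ip_i(t')(e^{h_i}-1)&=\sum_iu_i^2h_i+\sum_iu_i(p_i(t')-u_i)h_i+\tilde O(g(t))\\&=\pm\big(a(t)+u\cdot y-|u|^2\big)+\tilde O\big(g(t)+g(t')\big).\end{aligned}$$

Integrate over $t'\in[t,\tau]$ and note that $(\tau-t)(u\cdot y-|u|^2)=(1-\sigma)b$. By (12) and (17), both $F$ and $-F$ are $\lesssim W$.

Finally, $\sigma W\le\tau\Gamma(T)+G+s$, and (16) completes the proof. ■

### 4.2. Variance of the Estimator

Proposition 4.1 controls the randomness of $T$. It remains to control the trials, whose coordinates may be strongly correlated. We show that large correlations would force $F$ or $D$ to grow.

**PROPOSITION 4.2:** *The estimator* (8) *satisfies $\operatorname{var}(Y)\lesssim r^2+K^2$.*

**PROOF:** Given $T$, let $v_{jk}$ be the covariance of the coordinates $j,k\in R$ of a trial at $S+T$. Put

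$$c_{jk}=\frac{v_{jk}}{p_jp_k},\qquad X_1=\sum_{j,k\in R}c_{jk},\qquad X_2=\sum_{j,k\in R}c_{jk}^2.$$

The matrix $c$ is positive semidefinite, so $X_1\ge0$.

**Noise of the trials.** By the Efron–Stein inequality [6], the variance of a function of independent variables is at most the sum of its mean conditional variances in each variable.

As a function of the first trial $y^1$, the variable $\hat F$ equals $\sum_j\beta_jy^1_j$ plus a constant. Here $\beta_j=1/(1+N_j')$, and $N_j'$ counts the successes in the other $m-1$ trials. Hence

$$\operatorname{var}(\hat F\mid T)\le m\sum_{j,k}\mathbb E[\beta_j\beta_k]\,v_{jk},\qquad\mathbb E\beta_j=\frac{1-(1-p_j)^m}{mp_j}.$$

In one trial, the joint law of the coordinates $j$ and $k$ is at total variation distance $2|v_{jk}|$ from the product of its marginals. Since $0\le\beta_j\le1$, this gives $|\operatorname{cov}(\beta_j,\beta_k)|\le2m|v_{jk}|$. It follows that

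$$\operatorname{var}(\hat F\mid T)\lesssim1+X_1+X_2. \tag{18}$$

**Bound on the correlations.** As $\theta$ increases, each ticket of $R$ moves to $T$ at rate $\sigma$. Moving the ticket $k$ multiplies $p_j$ by $1+c_{jk}$, which lies in $[p_0,1/p_0]$ by (H). With $w_j=p_j(p_j-u_j)$, we obtain

$$\frac d{d\theta}\mathbb E_\theta F=\sigma\,\mathbb E_\theta\Big[-F+\sum_{j\ne k}\log(1+c_{jk})\Big],$$

$$\frac d{d\theta}\mathbb E_\theta D=\sigma\,\mathbb E_\theta\Big[-D+\sum_{j\ne k}\big(2w_jc_{jk}+p_j^2c_{jk}^2\big)\Big].$$

We have $\log(1+c_{jk})\ge c_{jk}-c_{jk}^2/p_0$ and $c_{jj}=(1-p_j)/p_j$. The first sum is therefore at least

$$X_1-X_2/p_0-Q/p_0.$$

Since $c$ is positive semidefinite and $|w|^2\le D$,

$$\Big|\sum_{j,k}w_jc_{jk}\Big|\le(w\cdot cw)^{1/2}X_1^{1/2}\le\big(DX_2^{1/2}X_1\big)^{1/2}.$$

The second sum is therefore at least

$$p_0^2X_2-2\big(DX_2^{1/2}X_1\big)^{1/2}-3Q/p_0.$$

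Put $\xi=p_0^3/4$. Two applications of Young's inequality give

$$2\big(DX_2^{1/2}X_1\big)^{1/2}\le\frac\xi2X_1+\frac{p_0^2}4X_2+\frac{4D^2}{\xi^2p_0^2}.$$

With $Z=\xi F+D$, these bounds yield

$$\frac d{d\theta}\big(\sigma\,\mathbb E_\theta Z\big)\ge\frac\xi2\sigma^2\,\mathbb E_\theta[X_1+X_2]-\sigma\,\mathbb E_\theta|Z|-\tilde O\big(\sigma^2\,\mathbb E_\theta[D^2+Q]\big).$$

Integrate over $[-\lambda^2,\lambda^2]$. The boundary terms are negligible, because $|\mathbb E_\theta Z|\le(1-\sigma)e^{O(\lambda)}$. By Proposition 4.1,

$$\mathbb E[\sigma^2(X_1+X_2)]\lesssim1+\mathbb E[\sigma|F|+\sigma D+\sigma^2D^2+\sigma Q]\lesssim r^2+K^2. \tag{19}$$

Finally, $\operatorname{var}(Y)\le4\lambda^4\,\mathbb E[\sigma^2\hat F^2]$, and $\mathbb E[\hat F\mid T]-F$ is negligible. The result follows from (18), (19) and Proposition 4.1. ■

### 4.3. Optimization of the Parameters

**PROPOSITION 4.3:** *The construction does not abort. It accepts $\tilde O(r)$ blocks, and*

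$$\sum_{\text{accepted blocks}}(r+K)\lesssim r^2. \tag{20}$$

**PROOF:** We first count the full blocks. For such a block, $\tau\Phi>r^2/2$ and $K\le r$. By (15),

$$\sum_iu_ip_i(t')(1-p_i(t'))\ge\frac{p_0^2}2\bar\Phi(S+T_{t'})\ge\frac{p_0^2}2\big(\Phi-\Gamma(T_{t'})\big),$$

and $\int_0^\tau a\le G/2$. By regularity and (16), there is a choice of arrival times for which (13) holds and $G\lesssim r$. For this choice,

$$\log\mathbb P(E_{S+B}\mid E_S)\le-\frac{p_0^2}2\tau\Phi+G+s\le-\frac{p_0^2r^2}8.$$

The left-hand side does not depend on the arrival times. Since $\log(1/P)\le r^3$, there are at most $8r/p_0^2$ full blocks.

Next, follow the quantity $\log\Phi$. It starts at a value at most $\log(2n)$ and is positive while the construction continues. A full block increases it by at most $5/r$, and a short block decreases it by at least $\gamma/\Phi$. Hence the sum of $\gamma/\Phi$ over the short blocks is at most $\log(2n)+40/p_0^2+1$, where the last term accounts for the last block. For a full block, $\gamma/\Phi=1/r$. Altogether,

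$$\sum_{\text{accepted blocks}}\gamma/\Phi\lesssim1.$$

Every term is at least $1/r$, so there are $\tilde O(r)$ blocks, which is fewer than $r^2$. Since $K\le r^2\gamma/\Phi$, we obtain (20). ■

**PROOF OF THEOREM 1.1:** Each block uses $\tilde O(r^2)$ probes, and each probe uses $r+1$ trials. By Proposition 4.3, the construction costs $\tilde O(r^4)$.

As in [13], we share the remaining budget in proportion to the standard deviations, here through their bounds $r+K$. Let $C_2$ be a large absolute constant.

- For each accepted block, average $\lceil\Theta^{C_2}r^2(r+K)/\alpha^2\rceil$ independent copies of $Y$. By Proposition 4.2 and (20), the total variance is at most $\alpha^2/800$, and the total cost is $\tilde O(r^4/\alpha^2)$.
- The final state has $\Phi\le r^2$, so $L_{S_*}\lesssim r^2$ by Proposition 3.2. Average $\lceil\Theta^{C_2}r^2/\alpha^2\rceil$ copies of the estimator of Proposition 2.1 at $S_*$. The variance is at most $\alpha^2/800$, and the mean cost is $\tilde O(r^4/\alpha^2)$.

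Substituting these averages in (5) gives an estimator of $\log P$ with negligible bias and variance at most $\alpha^2/400$. By Chebyshev's inequality, its error is at most $\alpha/2$ with probability at least $0.96$.

We stop any run that exceeds 100 times the above bound on the mean cost, and let it return an arbitrary value. Including the failure probability in Proposition 3.2, a run has error at most $\alpha/2$ with probability at least $0.9$.

Let $\hat P$ be the exponential of the median of $\lceil4\log(1/\delta)\rceil$ independent runs. Hoeffding's inequality and $e^{\alpha/2}-1\le\alpha$ give the confidence interval. Since $r^4\le16L^{4/3}$, the cost is bounded by (2). ■

*Remark 4.1:* If no bound $L$ is known, begin each run with one copy $X$ of the estimator of Proposition 2.1 at $\emptyset$, and take $L=2X+800/p_0^2$. By Chebyshev's inequality, $L\ge\log(1/P)$ with probability at least $0.99$. The bound (2), with a larger $C$ and with $1+\log(1/P)$ in place of $L$, then holds for the mean cost.

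## 5. LOWER BOUNDS

**PROOF OF PROPOSITION 1.2:** Put $\eta=3\alpha/n\le\frac38$. In each case we compare two instances with $P=\rho^n$, where $\rho=\frac12$ or $\rho=(1+\eta)/2$. Since

$$(1+\eta)^n\ge1+3\alpha>\frac{1+\alpha}{1-\alpha},$$

the algorithm distinguishes them with probability at least $\frac34$. The relative entropy between the two laws of its observations is thus at least $\frac12\log3>\frac12$. By the chain rule, it is at most $N$ times the largest relative entropy of one trial. A coin of parameter $(1+\eta)/2$ has relative entropy at most $\eta^2$ with respect to a fair coin.

1. Take independent events of probability $\rho$. One trial contributes at most $n\eta^2$.

2. Relabel the events so that the sets of the nested sequence are initial segments of $\{1,\dots,n\}$. Generate $y_1,y_2,\dots$ with coins of parameter $\rho$ up to the first zero, and with fair coins afterward. Let $E_i=\{y_i=1\}$. The density of this law with respect to the uniform law lies in $[\frac58,e^{3/4}]$, so (H) holds with $p_0=\frac15$. A trial at an initial segment contains on average at most $1/(1-\rho)\le4$ biased coins. It therefore contributes at most $4\eta^2$.

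3. In the preceding instances, replace $E_i$ by $E_1\cap\dots\cap E_i$. Every trial is then a function of a trial at an initial segment, and it contributes at most $4\eta^2$. ■

## 6. CONCLUSION

The cost $\log^2(1/P)$ of splitting is optimal in the worst case for a prescribed nested sequence. When the rare event is an intersection of constraints satisfying (H), thresholds built from the simulated points reduce it to $\log^{4/3}(1/P)$, up to factors polynomial in $1/p_0$ and $\log(n/\alpha)$.

The result has three limitations. First, we count exact conditional samples, and the cost of producing them, for instance by a Markov chain, depends on the problem. Second, the power of $\lambda/p_0$ has not been optimized, so the gain is asymptotic. Third, we have not determined the optimal exponent under (H). Theorem 1.1 and Proposition 1.2 place it between $1$ and $4/3$.
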